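# A Short Regret Proof for Adaptive UFH-Based Anti-Jamming Wireless Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Xu, Ren and Li proposed a learning algorithm for uncoordinated frequency hopping (UFH) in which a receiver listens on $k_r$ of $n$ channels. Their main theorem bounds its regret over $T$ timeslots by $6k_r\sqrt{Tn\ln n}$ with probability $1-\delta$. In this paper we give a short, self-contained analysis in which the total weight is controlled without a second-order term. For the same algorithm, parameters and range of $T$, we prove the bound $3k_r\sqrt{Tn\ln n}+\frac32\sqrt{k_rTn\ln(n/\delta)}$ against both *oblivious* and *adaptive* jammers. This improves on what the original proof establishes for every $\delta$, and it gives the published bound whenever $\delta\ge n^{1-4k_r}$. The published statement omits a restriction on $\delta$, and we show that one is necessary: for $n\ge 2k_r$ and $\delta\le n^{1-200k_r}$, it fails for all large $T$.**

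***Index Terms*—Anti-jamming, uncoordinated frequency hopping, multi-armed bandit problem, exponential weights, high-probability regret.**

## I. Introduction

A receiver that shares no secret with a sender cannot follow an agreed hopping sequence to escape a jammer. Uncoordinated frequency hopping (UFH) [2] lets the two nodes hop independently, so that a packet gets through when they meet on an unjammed channel. Wang, Xu, Ren and Li [1] treated the receiver's choice of channels as a non-stochastic multi-armed bandit (MAB) problem. Their main result [1, Theorem 1] bounds the *regret*, which is the number of packets lost relative to the best fixed set of channels. Their guarantees on message delivery are built on this bound.

The proof in [1] follows György *et al.* [3], who extended the analysis of the Exp3.P algorithm [4]. The proofs we know for this algorithm, including the streamlined one for a single receiving channel [5], expand the exponential weights to second order. Much of the work then goes into the quadratic remainder, which is random and is disposed of only after summing over all timeslots. We observe that the remainder need not be introduced. The algorithm reserves some probability for exploration, and this reserve pays for the curvature of the exponential on each channel in each timeslot. Our contributions are as follows:

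1. We prove the regret theorem from two short lemmas, for the algorithm and parameters of [1]. The new step is a first-order bound on the growth of the total weight, valid on every run. Apart from elementary estimates of the exponential, the proof uses only the inequalities of Jensen and Markov. It also yields smaller constants.

2. We clarify the role of the confidence parameter $\delta$. Our general bound covers every $\delta\in(0,1)$ and every horizon allowed in [1]. It implies the $\delta$-free bound $6k_r\sqrt{Tn\ln n}$ for $\delta\ge n^{1-4k_r}$, whereas the calculation in [1] supports that bound for $\delta\ge n^{1-k_r}$. Read literally for all $\delta$, the published statement is false: we give a counterexample for $n\ge2k_r$, $\delta\le n^{1-200k_r}$ and large $T$.

*Organization.* Section II fixes the model. Section III presents the idea, the algorithm and the main theorem. Section IV contains the complete proof and discusses the parameters. Section V compares the proof with earlier ones, and Section VI concludes. The counterexample is verified in Appendix A.

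## II. Network Models and Problem Formulation

### A. System Model

There are $n\ge2$ channels. In each timeslot $t=1,\dots,T$ the receiver listens on $k_r$ of them, where $1\le k_r\le n$. From now on we write $k=k_r$. A *strategy* $i$ is a set of $k$ channels, and $N=\binom nk\le n^k$ is the number of strategies.

Channel $f$ has a *gain* $g_{f,t}\in[0,1]$ in timeslot $t$. In UFH the gain is 1 if the sender uses $f$ and the jammer does not, and 0 otherwise. The receiver draws a strategy $I_t$ and observes the gains of the channels in $I_t$ only.

### B. Attack Model

The gains of timeslot $t$ may depend arbitrarily on the past, including $I_1,\dots,I_{t-1}$, and on the private randomness of the sender and the jammer. As in [1], the jammer cannot react within a timeslot, so these gains are fixed before $I_t$ is drawn. Both oblivious and adaptive jammers are covered. We write $\mathbb E_t$ for expectation conditioned on everything determined before this draw, including the gains of timeslot $t$.

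### C. The Problem Formulation

The gain of a strategy is $g_{i,t}=\sum_{f\in i}g_{f,t}$. Let

$$G_{f,T}=\sum_{t=1}^Tg_{f,t},\qquad G_{i,T}=\sum_{t=1}^Tg_{i,t},\qquad \widehat G_T=\sum_{t=1}^Tg_{I_t,t}.$$

The goal is a high-probability bound on the **regret**

$$R_T=\max_iG_{i,T}-\widehat G_T.$$

## III. The Proposed Approach: Paying for Curvature with Exploration

### A. Solution Overview

The algorithm mixes an exponentially weighted distribution with an exploration distribution, in proportions $1-\gamma$ and $\gamma$. Suppose that a channel has probability $\mu$ under the first distribution and $q$ under the mixture. Its contribution to the growth of the total weight is at most a fixed multiple of $\mu(e^x-1)$, where $x$ is its scaled gain estimate. We would like to replace this by $qx$, because the terms $qx$ add up to the scaled gain of the receiver plus a known bias.

The usual argument uses only $(1-\gamma)\mu\le q$ at this point, and so has to account for the difference between $e^x-1$ and $x$. Exploration in fact gives $(1-\gamma)\mu\le q(1-x/2)$. The extra factor is enough, because

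$$\Big(1-\frac x2\Big)(e^x-1)\le x\qquad\text{for all }x\ge0.\tag{1}$$

Indeed, (1) is a rearrangement of the trapezoid bound $\int_0^xe^s\,ds\le\frac x2(1+e^x)$, which holds by convexity. Neu [6] used an equivalent inequality for a different purpose (see Section V).

### B. The MAB-based Algorithm for UFH

We restate the algorithm of [1]. Fix a *covering set* $\mathcal C$ of $\lceil n/k\rceil$ strategies whose union contains every channel.

---

**Algorithm 1** The MAB-based algorithm for UFH [1]

**Input:** $\beta\in(0,1]$, $\gamma\in(0,1)$, $\eta>0$.

**Initialization:** $w_{i,0}=1$ for every strategy $i$. Throughout, $W_t=\sum_iw_{i,t}$.

**For** $t=1,\dots,T$:

1. Draw $I_t$ from the distribution
$$p_{i,t}=(1-\gamma)\frac{w_{i,t-1}}{W_{t-1}}+\frac{\gamma}{|\mathcal C|}\mathbf 1\{i\in\mathcal C\}.$$
2. For every channel $f$, form its probability and its *virtual gain*,
$$q_{f,t}=\sum_{i\ni f}p_{i,t},\qquad g'_{f,t}=\frac{g_{f,t}\mathbf 1\{f\in I_t\}+\beta}{q_{f,t}}.$$
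3. Set $w_{i,t}=w_{i,t-1}\exp\big(\eta\sum_{f\in i}g'_{f,t}\big)$ for every strategy $i$.

---

Write $G'_{f,T}=\sum_{t=1}^Tg'_{f,t}$ and $G'_{i,T}=\sum_{f\in i}G'_{f,T}$, so that $w_{i,T}=e^{\eta G'_{i,T}}$.

**Theorem 1:** Let $\delta\in(0,1)$ and $T\ge\max\{\frac kn\ln\frac n\delta,\,4n\ln n\}$. Run Algorithm 1 with

$$\beta=\sqrt{\frac{k}{nT}\ln\frac n\delta},\qquad\eta=\sqrt{\frac{\ln n}{4Tn}},\qquad\gamma=2\eta n.\tag{2}$$

For any gains generated as in Section II, with probability at least $1-\delta$,

$$R_T\le3k\sqrt{Tn\ln n}+\frac32\sqrt{kTn\ln\frac n\delta}.\tag{3}$$

In particular, if $\delta\ge n^{1-4k}$, then $R_T\le6k\sqrt{Tn\ln n}$ with probability at least $1-\delta$.

*Proof:* See Sections IV-A to IV-C. ■

## IV. Performance Analysis

### A. Growth of the Total Weight

**Lemma 2:** If $\gamma\ge\eta k|\mathcal C|$, then on every run of Algorithm 1 and for every strategy $i$,

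$$(1-\gamma)G'_{i,T}\le\widehat G_T+n\beta T+\frac{\ln N}{\eta}.$$

*Proof:* Fix $t$, and put $x_f=\eta kg'_{f,t}\ge 0$ and $\mu_f=\sum_{i\ni f}w_{i,t-1}/W_{t-1}$. Since $\mathcal C$ covers $f$ and $q_{f,t}x_f\le\eta k(1+\beta)\le2\gamma/|\mathcal C|$, we have

$$(1-\gamma)\mu_f\le q_{f,t}-\frac{\gamma}{|\mathcal C|}\le q_{f,t}\Big(1-\frac{x_f}2\Big).$$

Multiplying by $e^{x_f}-1$ and applying (1) gives $(1-\gamma)\mu_f(e^{x_f}-1)\le q_{f,t}x_f$.

The weight of strategy $i$ is multiplied by $\exp(\frac1k\sum_{f\in i}x_f)$, which is at most $\frac1k\sum_{f\in i}e^{x_f}$ by Jensen's inequality. Hence

$$\frac{W_t}{W_{t-1}}-1\le\frac1k\sum_{f=1}^n\mu_f(e^{x_f}-1)\le\frac{\sum_{f=1}^nq_{f,t}x_f}{k(1-\gamma)}=\frac{\eta\,(g_{I_t,t}+n\beta)}{1-\gamma}.\tag{4}$$

The left side is at least $\ln(W_t/W_{t-1})$. Summing over $t$ and using $W_0=N$ and $W_T\ge e^{\eta G'_{i,T}}$, we obtain $\eta G'_{i,T}-\ln N\le\eta(\widehat G_T+n\beta T)/(1-\gamma)$, which implies the claim. ■

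### B. True Gains and Virtual Gains

The second lemma is the standard confidence bound for biased estimates (cf. [3, Lemma 1]). We claim no novelty for it.

**Lemma 3:** With probability at least $1-\delta$, every channel $f$ satisfies $G_{f,T}\le G'_{f,T}+\frac1{2\beta}\ln\frac n\delta$.

*Proof:* Let $Y=2\beta g_{f,t}\mathbf 1\{f\in I_t\}/q_{f,t}$. Since $Y\ge0$, we have $e^{-Y}\le1-Y+Y^2/2$, and so

$$\mathbb E_t\,e^{-Y}\le1-2\beta g_{f,t}+\frac{2\beta^2}{q_{f,t}}\le\exp\Big(-2\beta g_{f,t}+\frac{2\beta^2}{q_{f,t}}\Big).$$

As $2\beta g'_{f,t}=Y+2\beta^2/q_{f,t}$, this says that $\mathbb E_t\,e^{2\beta(g_{f,t}-g'_{f,t})}\le1$. Successive conditioning gives $\mathbb E\,e^{2\beta(G_{f,T}-G'_{f,T})}\le1$. By Markov's inequality, each of the $n$ channels violates the claim with probability at most $\delta/n$. ■

### C. Proof of Theorem 1

The assumption on $T$ gives $\beta\le1$ and $\gamma\le1/2$. Also $k|\mathcal C|<n+k\le2n$, so $\gamma=2\eta n\ge\eta k|\mathcal C|$ and Lemma 2 applies. Since $G_{i,T}\le kT$, on the event of Lemma 3 every strategy $i$ satisfies

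$$G_{i,T}-\gamma kT\le(1-\gamma)G_{i,T}\le(1-\gamma)G'_{i,T}+\frac k{2\beta}\ln\frac n\delta.$$

By Lemma 2,

$$R_T\le\gamma kT+\frac{\ln N}\eta+n\beta T+\frac k{2\beta}\ln\frac n\delta.\tag{5}$$

Substitute (2) and $\ln N\le k\ln n$. The first two terms total at most $3k\sqrt{Tn\ln n}$, and the last two total $\frac32\sqrt{kTn\ln(n/\delta)}$. This proves (3). If $\delta\ge n^{1-4k}$, then $\ln(n/\delta)\le4k\ln n$, and the right side of (3) is at most $6k\sqrt{Tn\ln n}$. ■

### D. Parameter Analysis

*1) Impact of the Confidence Parameter $\delta$:* The statement in [1] gives the bound $6k\sqrt{Tn\ln n}$ with no lower limit on $\delta$. The last inequality before that conclusion in its proof is

$$R_T\le4\eta Tk^2|\mathcal C|+\frac{\ln N}\eta+2\sqrt{kTn\ln\frac n\delta}.$$

When $k$ divides $n$, substituting (2) and $N\le n^k$ turns the right side into

$$4k\sqrt{Tn\ln n}+2\sqrt{kTn\ln\frac n\delta}.$$

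This exceeds the right side of (3) for every $\delta$, and it is at most $6k\sqrt{Tn\ln n}$ exactly when $\delta\ge n^{1-k}$. Theorem 1 widens that range to $\delta\ge n^{1-4k}$. For the values $n=14$ and $k=3$ simulated in [1], the lower limit moves from $14^{-2}$ to $14^{-11}$.

The next theorem shows that no proof can remove the restriction. For $n\ge2k$, at most the constant 4 in the exponent can be improved.

**Theorem 4:** Fix $n\ge2k$ and $0<\delta\le n^{1-200k}$. Suppose that $k$ fixed channels always have gain 1 and the others always have gain 0. For all sufficiently large $T$, Algorithm 1 with the parameters (2) satisfies

$$\mathbb P\big[R_T>6k\sqrt{Tn\ln n}\big]\ge\frac34>\delta.$$

*Proof:* See Appendix A. ■

Such gains arise when the sender and the jammer are both static and exactly $k$ of the sender's channels are unjammed.

*2) Impact of the Exploration Rate $\gamma$:* The derivation of (5) requires only $0<\beta\le1$ and $\eta k|\mathcal C|\le\gamma<1$. The proofs in [1] and [3] work with $\gamma\ge2\eta k|\mathcal C|$, which the stated value $\gamma=2\eta n$ satisfies only when $k$ divides $n$. Our weaker condition covers the stated value for all $n$ and $k$.

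*3) Impact of the Strategy Set:* The derivation of (5) does not use the fact that every set of $k$ channels is a strategy. It holds for any family of $N$ such sets and any covering subfamily $\mathcal C$. It therefore also proves the shortest path bound of [3, Theorem 1], where the strategies are paths of a common length $k$. The term $2\eta k^2|\mathcal C|T$ of that bound disappears, and its term $\frac k\beta\ln\frac n\delta$ is halved.

## V. Related Work

### A. Anti-jamming communication without pre-shared secret

UFH is due to Strasser *et al.* [2]. The MAB formulation and the parameters (2) come from Wang *et al.* [1]. Their algorithm specializes that of György *et al.* [3], from which the per-channel estimates and the covering set are taken. The biased estimates and the use of $\ln W_t$ to analyze them go back to Auer *et al.* [4]. Our proof keeps their division into a weight estimate and a confidence bound.

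### B. High-probability analysis of multi-armed bandits

The closest proofs are those of [1], [3] and, for $k=1$, Bubeck and Cesa-Bianchi [5, Chapter 3]. In our notation, their weight estimate proceeds as follows:

1. Check that $\eta\sum_{f\in i}g'_{f,t}\le1$ and apply $e^x\le1+x+x^2$.
2. Evaluate the first moment of the virtual gains.
3. Bound their second moment by $k(1+\beta)\sum_fg'_{f,t}$.
4. Sum over time and bound $\sum_fG'_{f,T}$ by $|\mathcal C|\max_iG'_{i,T}$.
5. Move this term to the other side and check the sign of the coefficient $1-\gamma-\eta k(1+\beta)|\mathcal C|$.

In Lemma 2, Step 2 survives as the equality in (4), and Jensen's inequality takes over from the quadratic mean inequality that Step 3 uses to pass from strategies to channels. Inequality (1) replaces the expansion and leaves no remainder. There is thus no second moment to bound, and Steps 4 and 5 are not needed. We are not aware of an earlier analysis of this algorithm based on (4).

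Neu [6] gave a short high-probability analysis for $k=1$ by changing the algorithm to one with *implicit* exploration. His inequality $z/(1+z/2)\le\ln(1+z)$ is (1) with $z=e^x-1$, and the idea of letting an additive shift of a probability absorb curvature should be credited to that work. There it proves concentration of the loss estimates. The regret argument still starts from the second-order bound for exponential weights, and it uses concentration a second time to control the remainder. Here the inequality is applied to the weights of the unchanged algorithm, and concentration is used once.

The estimate $e^{-y}\le1-y+y^2/2$ in Lemma 3 is also standard. It is applied to a related gain estimator in [7, Lemma A.9].

Other algorithms have a better dependence on $k$. Vural *et al.* [8] obtain regret $O(\sqrt{knT\ln(n/\delta)})$ using weight capping and dependent rounding. Their result does not concern Algorithm 1, and their analysis retains a coefficient of the kind in Step 5. For $k=1$ and losses in $[0,1]$, Gerchinovitz and Lattimore [9] showed that a dependence of order $\sqrt{nT\ln(1/\delta)}$ is unavoidable for every algorithm. The need for some restriction on $\delta$ is therefore expected. Theorem 4 confirms it directly for Algorithm 1, with binary gains and any $k\le n/2$.

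## VI. Conclusion

We gave a short proof of the regret theorem for the adaptive UFH algorithm of [1]. Keeping the exploration probability in the weight estimate removes the second-order term and the steps needed to control it. With the original parameters and range of $T$, the proof gives (3) for every $\delta\in(0,1)$ and the bound $6k_r\sqrt{Tn\ln n}$ for $\delta\ge n^{1-4k_r}$. For $n\ge2k_r$, a restriction of this form is necessary.

## Appendix A: Proof of Theorem 4

This appendix is not used in the proof of Theorem 1.

*Proof:* Take $T$ large enough to satisfy the assumption of Theorem 1. Let $B$ be the set of channels with gain 0, so that $|B|=n-k\ge n/2\ge k$. Then $R_T=\sum_t|I_t\cap B|$. Define

$$Q=\sum_{t=1}^T\mathbb E_t|I_t\cap B|=\sum_{t=1}^T\sum_{f\in B}q_{f,t}.$$

We first bound $Q$ from below on every run. Let $j$ consist of the $k$ channels of $B$ with the smallest values of $\sum_tq_{f,t}$. Then $\sum_t\sum_{f\in j}q_{f,t}\le2kQ/n$, and the Cauchy–Schwarz inequality gives

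$$G'_{j,T}=\sum_{t=1}^T\sum_{f\in j}\frac\beta{q_{f,t}}\ge\frac{\beta(kT)^2}{2kQ/n}=kT\cdot\frac{n\beta T}{2Q}.$$

Lemma 2 holds for all strategies on every run, so it applies to $j$ and gives

$$G'_{j,T}\le\frac{kT+n\beta T+(\ln N)/\eta}{1-\gamma}=(1+o(1))\,kT.$$

Here $o(1)$ is deterministic and tends to 0 as $T\to\infty$ with $n,k,\delta$ fixed. Since $\ln(n/\delta)\ge200k\ln n$, the two bounds imply

$$Q\ge(1-o(1))\frac{n\beta T}2\ge(1-o(1))\sqrt{50}\,k\sqrt{Tn\ln n}.$$

For large $T$ we therefore have $Q\ge7k\sqrt{Tn\ln n}$ on every run.

Finally, $R_T-Q$ is a sum of $T$ martingale differences. Each has conditional variance at most $k^2/4$, because $0\le|I_t\cap B|\le k$. By Chebyshev's inequality, $R_T>Q-k\sqrt T$ with probability at least $3/4$. As $n\ln n>1$, on this event $R_T>6k\sqrt{Tn\ln n}$. ■
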